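# The cost of averaging over random weights in regularised estimation of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ocran, Minkah, Kallah-Dagadu and Doku-Amponsah estimate the tail index by fitting a penalised regression with random weights and averaging the fit over the weights. We ask what such averaging can gain or lose. With errors of equal variance it gains nothing. For every law of positive i.i.d. weights with mean one and every number $p$ of regressors, we determine the largest loss over all designs up to an absolute constant. It is governed by the harmonic mean of $p$ weights. As $p\to\infty$ we obtain a sharp Kantorovich inequality in which $\mathbb EW\,\mathbb EW^{-1}$ replaces the condition number. For the Bayesian bootstrap the largest variance ratio is $\frac14\log(p\log p)+O(1)$. For the covariates of tail index regression, no law of i.i.d. weights destroys the rate $\sqrt k$. We also correct the limit variance of the estimator of Ocran et al.

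**Keywords and Phrases:** tail index; random weights; ridge regression; Kantorovich inequality; Bayesian bootstrap.

**MSC 2010:** 62G32, 62J07, 62G09.

## 1. Introduction

Large claims and losses are commonly modelled by Pareto-type distributions. Their tail quantile function is $U(x)=x^\gamma\ell(x)$, with $\ell$ slowly varying and tail index $\gamma>0$. From the order statistics of an i.i.d. sample one forms the log-spacings
$$T_j=j(\log X_{n-j+1,n}-\log X_{n-j,n}),\qquad 1\le j\le k.$$
Their mean is the Hill estimator [2]. To reduce its bias, Beirlant et al. [3, 4] used the approximate model
$$T_j=\gamma+bC_j+\epsilon_j,\qquad C_j=\Big(\frac j{k+1}\Big)^{-\rho},\quad\rho<0,\tag{1}$$
and Buitendag et al. [5] added a ridge penalty on $b$. Ocran et al. [1] minimise
$$\sum_{j=1}^kW_j(T_j-\gamma-bC_j)^2+\lambda kb^2\tag{2}$$
with the random weights
$$W_j=1-\theta_j^{\alpha}\,\frac j{k+1},\qquad\theta_j\text{ i.i.d. uniform on }(0,1).\tag{3}$$
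They then average the fitted intercept over the $\theta_j$, and they attribute a reduction in variance to the randomness.

This raises a question. *How much can averaging a least squares fit over random weights change its risk, and which feature of the weight law decides this?* The same operation produces the posterior mean of a regression coefficient under Rubin's Bayesian bootstrap [6]. The fit is not linear in the weights, so its average is not the fit with the average weights.

For deterministic weights the answer is the Kantorovich bound [7, 8]. Weights in $[w_0,w_1]$ multiply the variance by at most $K(w_1/w_0)$, where
$$K(x)=\frac{(1+x)^2}{4x}.$$
This bound is of no use when the weights can be arbitrarily small.

Several results concern random weights. Dereziński and Warmuth [9] showed that volume sampling, which depends on the design, averages exactly to least squares. Du and Patil [10] proved asymptotic equivalence with ridge regression when the weights are asymptotically free from the design. Niu et al. [11] study and correct the bias of random oblique projections under row subsampling. Clara and Mash'al [12] treat weights that are redrawn at each gradient step. We know of no earlier determination of the worst case over designs for a given weight law.

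In this study we find that worst case, and then return to model (1). Two ideas come from the theory of composite conductors [13]: the variational definition of an effective conductivity with its harmonic and arithmetic mean bounds, and the use of series–parallel arrangements as extremal examples.

## 2. Estimation Methods

Consider the linear model
$$T=Z\beta+\epsilon,\qquad \mathbb E\epsilon=0,\qquad\operatorname{Cov}(\epsilon)=\sigma^2I,\tag{4}$$
where $Z$ is a $k\times p$ matrix. A *design* is a pair $(Z,\Lambda)$ in which the penalty matrix $\Lambda$ is positive semidefinite and $Z^\top Z+\Lambda$ is invertible. The loss (2) has rows $(1,C_j)$ and $\Lambda=\operatorname{diag}(0,\lambda k)$.

### 2.1 The averaged estimators

Let $\mathbf W=\operatorname{diag}(W_1,\dots,W_k)$ have strictly positive random entries, independent of $T$. Put
$$\hat\beta(\mathbf W)=(Z^\top \mathbf WZ+\Lambda)^{-1}Z^\top \mathbf WT,\qquad\bar\beta=\mathbb E_{\mathbf W}\hat\beta(\mathbf W).$$
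For an estimator $\tilde\beta$ and $f\in\mathbb R^p$ we use the risk
$$R_f(\tilde\beta)=\sup_{\beta^\top\Lambda\beta\le\sigma^2}\mathbb E(f^\top\tilde\beta-f^\top\beta)^2 .$$
For $\Lambda=0$ our estimators are unbiased and this is their variance. In (2) it is the largest mean squared error over $|b|\le\sigma/\sqrt{\lambda k}$. The *inflation* of a design is
$$\mathcal I(Z,\Lambda)=\sup_{f\ne0}\frac{R_f(\bar\beta)}{R_f(\hat\beta(I))}.$$

Suppose that the weights are i.i.d. copies of a variable $W$ with $\mathbb EW=1$ and distribution function $G$. We then write
$$\mathcal K_p=\sup_{k,Z,\Lambda}\mathcal I(Z,\Lambda),\qquad H_p=\Big(\frac1p\sum_{j=1}^p\frac1{W_j}\Big)^{-1},\qquad\kappa_p=\sup_{s>0}\frac{\mathbb P(H_p\le s)^2}{s}.$$
The first supremum is over all designs with $p$ columns.

#### 2.1.1 Properties of the averaged estimators

Write $\Lambda=Q^\top Q$, with $Q$ of full row rank. Append the rows of $Q$ to $Z$, each with weight $1$ and response $0$, and call the results $\tilde Z$, $\tilde{\mathbf W}$ and $\tilde T$. Let $V$ be the column space of $\tilde Z$ and $P$ the orthogonal projection onto $V$. Put
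$$P_{\mathbf W}=\tilde Z(\tilde Z^\top\tilde{\mathbf W}\tilde Z)^{-1}\tilde Z^\top\tilde{\mathbf W},\qquad\bar P=\mathbb EP_{\mathbf W}.$$
Vector norms are Euclidean and matrix norms are operator norms.

**Lemma 1.** *The matrix $P_{\mathbf W}$ is a bounded function of $\mathbf W$, so $\bar\beta$ always exists. For every $f$ we have $R_f(\bar\beta)\ge R_f(\hat\beta(I))$, and*
$$\mathcal I(Z,\Lambda)=\|\bar P\|^2=1+\|\bar P-P\|^2=K(\|2\bar P-I\|^2).$$

This lemma collects classical facts. It shows that averaging never gains, so the question is how much it can lose.

**Theorem 2.**

*(i) Let the weights have any joint law with $\mathbb EW_j$ and $\mathbb EW_j^{-1}$ finite. There is a deterministic symmetric matrix $B$ with $(\mathbb E\mathbf W^{-1})^{-1}\preceq B\preceq\mathbb E\mathbf W$ such that, for all $T$,*
$$\bar\beta=(Z^\top BZ+\Lambda)^{-1}Z^\top BT.$$

*(ii) If $\mathbb EW_j\le1$ and $\mathbb EW_j^{-1}\le\kappa$ for all $j$, then $\mathcal I(Z,\Lambda)\le K(\kappa)$.*

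*(iii) For i.i.d. weights with mean one, and with the convention $K(\infty)=\infty$,*
$$\sup_p\mathcal K_p=\lim_{p\to\infty}\mathcal K_p=K(\mathbb EW^{-1}).$$

Many standard laws have $\mathbb EW^{-1}=\infty$. Our main theorem covers these as well. For the rest of this section the weights are i.i.d. with mean one.

**Theorem 3.** *For every weight law and every $p\ge1$,*
$$\tfrac14\,\kappa_p\le\mathcal K_p\le120\,\kappa_p .$$
*In particular, $\mathcal K_p$ is finite for one $p$, and then for all $p$, if and only if $G(t)=O(\sqrt t)$ as $t\to0$.*

**Theorem 4.** *Let $c>0$. The hypotheses below refer to $t\to0$ and the conclusions to $p\to\infty$.*

*(i) If $G(t)=ct+O(t^2)$, then $\mathcal K_p=\frac c4\log(p\log p)+O(1)$.*

*(ii) If $G(t)\sim ct^a$ with $\frac12<a<1$, then $\mathcal K_p\asymp p^{1/a-1}$.*

*(iii) If $G(t)\sim c\sqrt t$, then $\mathcal K_p\sim(\pi c/2)^2p$.*

The proofs rest on two further lemmas. For $t,\tau>0$ define
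$$\psi(\tau)=\mathbb E\frac\tau{W+\tau},\qquad g_t(\tau)=\sqrt\tau\;\mathbb E\frac{\mathbf 1\{W\le t\}}{W+\tau},$$
$$m(t)=\max\{1,\mathbb E[W^{-1};W>t]\},\qquad D(t)=\sup_{\tau>0}\frac{g_t(\tau)^2}{1-\psi(\tau)}.$$

**Lemma 5.** *For every design with $p$ columns and every $t>0$,*
$$\|2\bar P-I\|\le\sqrt{m(t)}+G(t)+2\sqrt{pD(t)}.$$

**Lemma 6.** *For $s>0$ let $q_s=\mathbb E[s/(s+H_p)]$. Then*
$$\mathcal K_p\ge(1+s)\{(1-q_s)^2+q_s^2/s\}.$$

**Remark 7.** Lemma 6 uses only designs with $\Lambda=0$, so Theorems 2–4 also hold when $\mathcal K_p$ is restricted to unpenalised fits. The constant $\frac14$ in Theorem 3 is best possible. Indeed $\liminf_p\kappa_p\ge\mathbb EW^{-1}$ by the law of large numbers, and $K(x)/x\to\frac14$.

## 3. Comparison of Weight Distributions

Table 1 applies Theorems 2–4 to two families, each rescaled to have mean one. When $\Lambda=0$, Gamma weights of shape $a$ give the same fit as Dirichlet$(a,\dots,a)$ weights. The case $a=1$ is the Bayesian bootstrap.

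**Table 1.** The worst-case inflation $\mathcal K_p$ as $p\to\infty$.

| | Gamma, shape $a$ | $\theta^{1/a}$, $\theta$ uniform |
|---|---|---|
| $a>1$ | $\to1+\dfrac1{4a(a-1)}$ | $\to1+\dfrac1{4a^2(a^2-1)}$ |
| $a=1$ | $\frac14\log(p\log p)+O(1)$ | $\frac18\log(p\log p)+O(1)$ |
| $\frac12<a<1$ | $\asymp p^{1/a-1}$ | $\asymp p^{1/a-1}$ |
| $a=\frac12$ | $\sim\pi p/2$ | $\sim\pi^2p/12$ |
| $a<\frac12$ | $\infty$ for every $p$ | $\infty$ for every $p$ |

For example, averaging over Gamma weights of shape $4$ never multiplies the risk by more than $49/48$, whatever the design.

For mean-one weights in $[w_0,w_1]$, the scalar Kantorovich inequality gives $\mathbb EW^{-1}\le K(w_1/w_0)$. Averaging therefore improves the classical bound $K(w_1/w_0)$ to $K(K(w_1/w_0))$. When $w_1/w_0=4$, the largest excess risk falls from about $56\%$ to about $5\%$.

## 4. Applications

We return to the tail index, with $k\ge2$. Let $\bar\gamma$ be the average over the weights of the intercept that minimises (2). Let $\hat\gamma_{RR}$ be the ridge estimator, which has all weights equal to one.

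The designs in Lemma 6 contain points of high leverage. The covariates $C_j$ behave much better.

**Theorem 8.** *For every $\rho<0$ there is a constant $M_\rho$ such that, in model (1) with errors as in (4),*
$$\operatorname{Var}(\bar\gamma)\le M_\rho\,\sigma^2/k$$
*for all $k\ge2$, all $\lambda\ge0$ and all i.i.d. positive weights. The weight law may depend on $k$ and need not have any moments.*

The theorem covers $W_j=\theta_j^\alpha$ with $\alpha$ arbitrarily large. For $\lambda=0$ each fit is then nearly the line through two random log-spacings, which is not even consistent. The average still has variance of order $1/k$.

We next consider the weights (3). Let $S_1$ and $S_2$ be the mean and variance of $C_1,\dots,C_k$, with divisor $k$. Their limits are
$$s_1=\frac1{1-\rho},\qquad s_2=\frac{\rho^2}{(1-2\rho)(1-\rho)^2}.$$
The limit law uses two assumptions.

- **Assumption 1.** For large $x$, $U$ is locally absolutely continuous, and $\omega(x)=\operatorname{ess\,sup}_{y\ge x}|yU'(y)/U(y)-\gamma|\to0$.
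- **Assumption 2.** $k\to\infty$, $k/n\to0$ and $\sqrt k\,\omega(n/(2k))\to0$.

**Theorem 9.** *Use the weights (3) with $\alpha>0$.*

*(i) For all $T\in\mathbb R^k$, $\rho<0$ and $\lambda\ge0$,*
$$|\bar\gamma-\hat\gamma_{RR}|\le\frac{\log(k+1)}{2\alpha}\Big(1+\frac{S_1^2}{S_2+\lambda}\Big)^{1/2}\Big(\frac1k\sum_{j=1}^kT_j^2\Big)^{1/2}.$$

*(ii) Let Assumptions 1 and 2 hold, and let $\alpha/(\sqrt k\log k)\to\infty$. Compute $\bar\gamma$ with statistics $\hat\rho<0$ and $\hat\lambda\ge0$ that depend only on the sample and converge in probability to $\rho<0$ and $\lambda\in[0,\infty]$. Then*
$$\sqrt k(\bar\gamma-\gamma)\to_dN\Big(0,\ \gamma^2\Big\{1+\frac{s_1^2s_2}{(s_2+\lambda)^2}\Big\}\Big).$$

**Remark 10.** Part (ii) includes the regime $\alpha/k\to\Delta>0$ of [1]. For a zero or vanishing penalty the limit variance is $\gamma^2(1-\rho)^2/\rho^2$, and not the value $\gamma^2$ stated there. The Hill variance is reached only when $\lambda=\infty$.

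## 5. Conclusion

Averaging a regularised least squares fit over random weights has the following effects.

- With errors of equal variance, it cannot lower the risk.
- For i.i.d. weights, its worst-case cost is of order $\kappa_p$. The cost is finite exactly when $G(t)=O(\sqrt t)$, and it is bounded in $p$ exactly when $\mathbb EW^{-1}<\infty$.
- In tail index regression, every law of i.i.d. weights preserves the rate $\sqrt k$. The weights of [1], with $\Delta>0$, reproduce the ridge estimator asymptotically.

We have not found the exact constant in Theorem 4(ii), and the constants $120$ and $M_\rho$ are not optimised.

## 6. Proofs

**Proof of Lemma 1.** For $y$ in the augmented space, the Cauchy–Binet formula shows that the weighted least squares coefficient is a convex combination of the vectors $\tilde Z_S^{-1}y_S$. Here $S$ runs over the invertible sets of $p$ rows; see [14]. This proves boundedness.

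Let $\Gamma=\mathbb E(\tilde Z^\top\tilde{\mathbf W}\tilde Z)^{-1}\tilde Z^\top\tilde{\mathbf W}$. Then $\Gamma\tilde Z=I$, so $\bar P=\tilde Z\Gamma$ is a projection onto $V$. Split $\Gamma^\top f=(a,a')$ into data rows and penalty rows. We have $f^\top\bar\beta=a^\top T$ and $Z^\top a+Q^\top a'=f$, so the bias is $-a'^\top Q\beta$. Since $Q$ is onto,
$$R_f(\bar\beta)=\sigma^2(|a|^2+|a'|^2)=\sigma^2|\bar P^\top u|^2,\qquad u=\tilde Z(\tilde Z^\top\tilde Z)^{-1}f.\tag{5}$$
In the same way $R_f(\hat\beta(I))=\sigma^2|u|^2$. As $P\bar P^\top u=u$, the risk ratio is at least one. As $u$ ranges over $V$ and $\bar P^\top$ vanishes on $V^\perp$, the supremum of the ratio is $\|\bar P\|^2$.

Relative to $V\oplus V^\perp$ we have $\bar P=\begin{pmatrix}I&N\\0&0\end{pmatrix}$, where $x=\|N\|=\|\bar P-P\|$. A singular value decomposition of $N$ reduces the calculation to blocks of size at most two. It gives
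$$\|\bar P\|^2=1+x^2,\qquad\|2\bar P-I\|=x+\sqrt{1+x^2}.$$
Finally, $K\big((x+\sqrt{1+x^2})^2\big)=1+x^2$. ∎

**Proof of Lemma 5.** Fix a unit vector $v$ and put $y=(2P_{\mathbf W}-I)v$. The map $2P_{\mathbf W}-I$ is a reflection for the inner product defined by $\tilde{\mathbf W}$. Hence, summing over all augmented rows,
$$\sum_jW_jy_j^2=\sum_jW_jv_j^2.\tag{6}$$
Let $\chi_j=\mathbf 1\{W_j\le t\}$ on data rows and $\chi_j=0$ on penalty rows. The Cauchy–Schwarz inequality and (6) give
$$\sum_j\big(\mathbb E[y_j(1-\chi_j)]\big)^2\le m(t)\sum_j\mathbb E[W_jy_j^2]=m(t).\tag{7}$$

It remains to treat the small weights. The matrix $\Pi=\tilde{\mathbf W}^{1/2}P_{\mathbf W}\tilde{\mathbf W}^{-1/2}$ is an orthogonal projection of rank $p$. Its diagonal entries $h_j$ therefore satisfy $\sum_jh_j=p$ and $\sum_{i\ne j}\Pi_{ji}^2=h_j(1-h_j)$. Since
$$y_j=(2h_j-1)v_j+2W_j^{-1/2}\sum_{i\ne j}\Pi_{ji}W_i^{1/2}v_i,$$
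we obtain
$$|y_j|\le|v_j|+2\Big(\frac{h_j(1-h_j)}{W_j}\Big)^{1/2}Y_j,\qquad Y_j^2=\sum_{i\ne j}W_iv_i^2.\tag{8}$$

Let $z_i^\top$ be the rows of $\tilde Z$, and put $M_j=\sum_{i\ne j}W_iz_iz_i^\top$. If $z_j=0$ or $M_j$ is singular, then $h_j$ is identically $0$ or $1$, and the last term of (8) vanishes. Otherwise put $\tau_j=1/(z_j^\top M_j^{-1}z_j)$. The Sherman–Morrison formula gives
$$h_j=\frac{W_j}{W_j+\tau_j},\qquad\Big(\frac{h_j(1-h_j)}{W_j}\Big)^{1/2}=\frac{\sqrt{\tau_j}}{W_j+\tau_j}.$$
For a data row, $(\tau_j,Y_j)$ is independent of $W_j$. Thus $\mathbb Eh_j=\mathbb E[1-\psi(\tau_j)]$. Using $\mathbb EY_j^2\le1$, we find
$$\mathbb E\Big[\chi_j\frac{\sqrt{\tau_j}}{W_j+\tau_j}Y_j\Big]=\mathbb E[g_t(\tau_j)Y_j]\le\big(\mathbb Eg_t(\tau_j)^2\big)^{1/2}\le\big(D(t)\,\mathbb Eh_j\big)^{1/2}.$$
In every case, therefore,
$$|\mathbb E[y_j\chi_j]|\le G(t)|v_j|+2\big(D(t)\,\mathbb Eh_j\big)^{1/2}.$$
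The vector with these entries has norm at most $G(t)+2\sqrt{pD(t)}$. Together with (7), this gives the required bound on $|\mathbb Ey|$. ∎

**Proof of Lemma 6.** Take $\Lambda=0$ and $f=p^{-1/2}(1,\dots,1)^\top$. Let $Z$ consist of the identity matrix of order $p$, followed by $N$ rows equal to $\sqrt{s/N}\,f^\top$. Then $Z^\top Z=I+sff^\top$, so $R_f(\hat\beta(I))=\sigma^2/(1+s)$.

Put
$$U_1=p^{-1/2}\sum_{j\le p}T_j,\qquad U_2=(sN)^{-1/2}\sum_{j>p}T_j,\qquad A_N=\frac1N\sum_{j>p}W_j.$$
The minimum of $\sum_{j\le p}W_j(T_j-\beta_j)^2$ subject to $f^\top\beta=x$ is $H_p(U_1-x)^2$. Minimising the whole loss over $x$ gives
$$f^\top\hat\beta(\mathbf W)=\frac{H_pU_1+\sqrt{s/N}\sum_{j>p}W_jT_j}{H_p+sA_N}.$$
The last $N$ weights are exchangeable, so
$$f^\top\bar\beta=(1-q)U_1+qU_2,\qquad q=\mathbb E\frac{sA_N}{H_p+sA_N}.$$
This estimator has variance $\sigma^2\{(1-q)^2+q^2/s\}$. As $N\to\infty$, we have $A_N\to1$ almost surely, and hence $q\to q_s$. ∎

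**Proof of Theorem 2.** (i) For $y\in\mathbb R^k$ define
$$\Phi(y)=\inf_\xi\mathbb E\big[(y-Z\xi)^\top \mathbf W(y-Z\xi)+\xi^\top\Lambda\xi\big],$$
where $\xi$ runs over the bounded $\mathbb R^p$-valued functions of $\mathbf W$ with mean zero. This is the squared distance from $(y,0)$ to a linear subspace of a Hilbert space. It is therefore a quadratic form $y^\top By$.

Taking $\xi=0$ gives $B\preceq\mathbb E\mathbf W$. For any admissible $\xi$, the vector $\zeta=y-Z\xi$ has mean $y$, so $y_j^2\le\mathbb E[W_j\zeta_j^2]\,\mathbb EW_j^{-1}$. This gives the lower bound on $B$.

Now fix $T$ and $x\in\mathbb R^p$. Over the bounded functions $\beta(\mathbf W)$ with mean $x$, the infimum of the expected penalised loss is
$$(T-Zx)^\top B(T-Zx)+x^\top\Lambda x.$$
The function $\hat\beta(\mathbf W)$ is bounded and minimises the loss for each $\mathbf W$. Its mean $\bar\beta$ therefore minimises this strictly convex expression, which proves (i).

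(ii) Identity (6) needs no independence, and $\kappa\ge1$ by Jensen's inequality. Hence
$$\sum_j(\mathbb Ey_j)^2\le\kappa\sum_j\mathbb E[W_jy_j^2]\le\kappa.$$
Thus $1\le\|2\bar P-I\|^2\le\kappa$. Apply Lemma 1, noting that $K$ increases on $[1,\infty)$.

(iii) Let $\kappa=\mathbb EW^{-1}$. If $\kappa<\infty$, then $H_p\to1/\kappa$ almost surely. For $s=1/\kappa$ we get $q_s\to\frac12$, and the bound in Lemma 6 tends to $K(\kappa)$. Part (ii) gives the reverse inequality.

If $\kappa=\infty$, then $q_s\to1$, so $\liminf_p\mathcal K_p\ge(1+s)/s$ for every $s>0$. ∎

**Proof of Theorem 3.** Since $q_s\ge\frac12\mathbb P(H_p\le s)$, Lemma 6 gives the lower bound.

For the upper bound, assume $\kappa_p<\infty$. We have $\mathbb EH_p\le1$, so $\mathbb P(H_p\le2)\ge\frac12$ and $\kappa_p\ge\frac18$.

Let $E$ be an independent standard exponential variable. Then
$$1-\big(\mathbb Ee^{-t/W}\big)^p=\mathbb P(H_p\le pt/E)\le\sqrt{\kappa_ppt}\;\mathbb EE^{-1/2}=\sqrt{\pi\kappa_ppt}.$$
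Put $t_0=1/(4\pi\kappa_pp)$. Since $e^{-x}\le1/(1+x)$, we have $\mathbb Ee^{-t/W}\le1-\psi(t)$. Hence $(1-\psi(t))^p\ge1-\frac12\sqrt{t/t_0}$. Taking logarithms and using convexity, we obtain
$$\psi(t)\le\tfrac12\quad\text{and}\quad p\psi(t)\le(\log2)\sqrt{t/t_0}\qquad(t\le t_0).\tag{9}$$

We apply Lemma 5 at $t_0$. First,
$$\mathbb E[W^{-1};W>t_0]\le2\psi(t_0)/t_0\le8\pi(\log2)\kappa_p,$$
so $m(t_0)\le18\kappa_p$.

Next we bound $D(t_0)$. For $\tau\le t_0$, (9) gives
$$g_{t_0}(\tau)\le\frac{\psi(\tau)}{\sqrt\tau}\le\frac{\log2}{p\sqrt{t_0}},\qquad1-\psi(\tau)\ge\frac12.$$
For $\tau>t_0$, we use $G(t_0)\le2\psi(t_0)$ to get
$$g_{t_0}(\tau)\le\frac{G(t_0)}{\sqrt\tau}\le\frac{2\log2}{p\sqrt\tau},\qquad1-\psi(\tau)\ge\frac{t_0}\tau(1-\psi(t_0))\ge\frac{t_0}{2\tau}.$$
It follows that $pD(t_0)\le8(\log2)^2/(pt_0)\le49\kappa_p$.

Finally, $G(t_0)\le1\le\sqrt{8\kappa_p}$. Lemma 5 now yields
$$\|2\bar P-I\|^2\le(\sqrt{18}+\sqrt8+14)^2\kappa_p\le445\kappa_p.$$
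Since $K(x)\le(x+3)/4$ for $x\ge1$, Lemma 1 gives $\mathcal K_p\le(445+24)\kappa_p/4\le120\kappa_p$.

The finiteness criterion follows from $G(s/p)\le\mathbb P(H_p\le s)\le pG(s)$. ∎

**Proof of Theorem 4.** Here $M$ denotes constants that depend only on $G$. We use two elementary facts. The first is
$$1-\psi(\tau)\ge c_0\min(1,1/\tau),\qquad c_0=1-\psi(1)>0.\tag{10}$$
The second is a comparison. Suppose $G\le G^*$ on $[0,t]$, where $G^*$ is continuous and increasing and $G^*(0)=0$. Then integration by parts gives $g_t(\tau)\le\sqrt\tau\int_0^t(w+\tau)^{-1}dG^*(w)$.

(i) We have $G(w)\le Mw$ for all $w$. For $t\le1$, integration by parts gives
$$\mathbb E[W^{-1};W>t]=c\log(1/t)+O(1),\qquad\mathbb E[W^{-2};W>t]=O(1/t).\tag{11}$$
The comparison gives
$$g_t(\tau)^2\le M\tau\log^2(1+t/\tau)\le Mt\min(1,t/\tau),$$
so $D(t)\le Mt$ by (10).

Put $L=c\log(p\log p)$ and take $t=1/(p\log p)$. Lemma 5 gives $\|2\bar P-I\|\le\sqrt{L+O(1)}+O(L^{-1/2})$, and so $\mathcal K_p\le L/4+O(1)$.

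For the lower bound, put $\varphi(t)=1-\mathbb Ee^{-t/W}$. From (11) and $1-e^{-x}\ge x-x^2/2$ we get $\varphi(t)\ge ct\log(1/t)-Mt$. This also holds trivially for $t>1$. Take $s=1/L$. Since $c\log(pL)=L+O(1)$,
$$p\varphi(xs/p)\ge x-ML^{-1}x(1+|\log x|)\qquad(x>0).$$
Now $e^{-y}\le e^{-x}+(x-y)_+$ for $x,y\ge0$. Therefore
$$1-q_s=\int_0^\infty e^{-x}\,\mathbb Ee^{-xs/H_p}\,dx\le\int_0^\infty e^{-x}e^{-p\varphi(xs/p)}\,dx\le\frac12+\frac ML.$$
Lemma 6 gives $\mathcal K_p\ge Lq_s^2\ge L/4-O(1)$.

(ii) Integration by parts gives $\mathbb E\min(1,t/W)\le Mt^a$ for all $t$. The event $H_p\le s$ implies $\sum_{j\le p}\min\{1,s/(pW_j)\}\ge1$. By Markov's inequality its probability is at most $Mp^{1-a}s^a$. As $1/a<2$,
$$\mathbb P(H_p\le s)^2\le\mathbb P(H_p\le s)^{1/a}\le Mp^{1/a-1}s.$$
Conversely, $H_p\le p\min_{j\le p}W_j$ gives
$$\mathbb P(H_p\le s)\ge1-(1-G(s/p))^p.\tag{12}$$
At $s=p^{1-1/a}$ the right side tends to $1-e^{-c}$. Thus $\kappa_p\asymp p^{1/a-1}$, and Theorem 3 applies.

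(iii) Fix $c'>c$. For small $t$, the comparison with $G^*(w)=c'\sqrt w$ gives $g_t(\tau)\le c'\arctan\sqrt{t/\tau}$. Treating $\tau\le\sqrt t$ and $\tau>\sqrt t$ separately and using (10), we find
$$D(t)\le c'^2\max\Big\{\frac{\pi^2/4}{1-\psi(\sqrt t)},\ \frac{\sqrt t}{c_0}\Big\}.$$
For fixed $t$, Lemmas 1 and 5 give $\limsup_p\mathcal K_p/p\le D(t)$. Letting $t\to0$ and then $c'\to c$ proves the upper bound.

For fixed $p$, the right side of (12) is asymptotic to $c\sqrt{ps}$ as $s\to0$. Also
$$q_s=\int_0^\infty\frac{\mathbb P(H_p\le sx)}{(1+x)^2}\,dx,\qquad\int_0^\infty\frac{\sqrt x}{(1+x)^2}\,dx=\frac\pi2.$$
Fatou's lemma and Lemma 6 give $\mathcal K_p\ge\liminf_{s\to0}q_s^2/s\ge(\pi c/2)^2p$. ∎

**Proof of Theorem 8.** Put $r=-\rho$. All implied constants depend only on $r$. Take a deterministic response $y$ with $k^{-1}\sum_jy_j^2=1$. Since $\bar\gamma$ is linear in the response, it suffices to show that $\bar\gamma=O(1)$.

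The fitted intercept is $\bar y_W-\bar C_W\hat b$, where bars denote weighted means and $\hat b$ is the fitted slope. Exchangeability gives $\mathbb E|\bar y_W|\le1$. We must therefore bound $\mathbb E[\bar C_W\hat b]$.

*Step 1: separating the two largest weights.* Generate the weights from i.i.d. uniforms by the quantile transform. Let $j_1,j_2$ be the positions of the largest and second largest uniforms, and let $w_1\ge w_2$ be the corresponding weights. Redraw these two uniforms, independently and uniformly below the second largest, and call the resulting weight vector $W'$.

Then $(j_1,j_2)$ is a uniform pair of distinct indices, independent of $(w_1,w_2,W')$. Given $(w_1,w_2)$, the entries of $W'$ are exchangeable and at most $w_2$. Fix an integer $N\ge2+2\max(r,1)$ and put
$$\mathcal A=\Big\{\sum_jW_j'\le(N+1)w_2\Big\}.$$

*Step 2: the complement of $\mathcal A$.* Let $\mu$ be the probability vector proportional to $(W_j\mathbf 1\{j\ne j_1\})_j$. On $\mathcal A^c$ its entries are at most $1/N$. By the Cauchy–Schwarz inequality,
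$$\hat b^2\le\frac{\sum_j\mu_j(y_j-y_{j_1})^2}{\operatorname{var}_\mu(C)}.$$
Given $\mathcal A^c$, the vector $\mu$ is exchangeable and $j_1$ is uniform. The numerator therefore has conditional mean at most $4$.

The vector $\mu$ is a convex combination of uniform laws on sets of $N$ indices, and $1/\operatorname{var}_\mu(C)$ is convex in $\mu$. By exchangeability, its conditional mean is at most $\mathbb E[1/\operatorname{var}_S(C)]$, where $S$ is a uniformly random set of $N$ indices.

If $S$ has diameter $d$, then $1/\operatorname{var}_S(C)=O((k/d)^{2\max(r,1)})$. That diameter has probability $O(d^{N-2}/k^{N-1})$. The sum over $d\le k$ is $O(1)$ by the choice of $N$. Since $0<\bar C_W<1$, the Cauchy–Schwarz inequality gives $\mathbb E[|\bar C_W\hat b|;\mathcal A^c]=O(1)$.

*Step 3: an expansion on $\mathcal A$.* Condition on $w_1,w_2,W'$ and $j_1=i$. Let $W''$ be $W'$ with its $i$th entry replaced by $w_1$. For these weights, let $\Sigma$ be the total weight, $\bar C$ and $\bar y$ the weighted means, and $b''$ the fitted slope. Define
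$$s^2=\lambda k+\sum_jW_j''(C_j-\bar C)^2,\qquad\eta=\frac s{\sqrt{w_2}},$$
$$\Xi=|y_i|+\Big(\frac1{w_2}\sum_jW_j'(y_j-y_i)^2\Big)^{1/2}.$$
Since $\Sigma\ge w_1\ge w_2$, we have
$$|\bar C-C_i|\le\eta,\qquad|\bar y|\le\Xi,\qquad\eta|b''|\le\Xi.$$
Unconditionally, exchangeability gives $\mathbb E[\Xi^2;\mathcal A]=O(1)$.

When $j_2=l$, the true weights are obtained from $W''$ by adding $\delta_l=w_2-W_l'$ at position $l$. Put
$$d_l=C_l-\bar C,\qquad e_l=C_l-C_i,\qquad a_l=\frac{\delta_l\Sigma}{\delta_l+\Sigma}\in[\delta_l/2,\delta_l].$$
The updating formula for weighted sums of squares gives
$$\hat b=\frac{s^2b''+a_ld_l(y_l-\bar y)}{s^2+a_ld_l^2}.$$
Moreover $\bar C_W$ lies between $\bar C$ and $C_l$, so $|\bar C_W-C_i|\le\max(\eta,|e_l|)$.

If $|e_l|\le3\eta$, we use $\hat b=O((|y_l|+\Xi)/\eta)$, which follows from $a_l\le w_2$.

If $|e_l|>3\eta$, then $|d_l|\ge\frac23|e_l|>2\eta$. The inequality $W_l'd_l^2\le s^2$ forces $W_l'\le w_2/4$, so $s^2/a_l\le3\eta^2$. In this case
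$$\hat b=\frac{y_l-\bar y}{e_l}+O\Big((|y_l|+\Xi)\frac\eta{e_l^2}\Big).$$
Combining the two cases,
$$\bar C_W\hat b=\frac{C_i(y_l-\bar y)}{e_l}\mathbf 1\{|e_l|>3\eta\}+O\Big((|y_l|+\Xi)\Big(1+\frac{C_i\eta}{\eta^2+e_l^2}\Big)\Big).\tag{13}$$

Put $h=i\eta/C_i$. We claim that
$$\bar C_W\hat b=\frac{i(y_l-\bar y)}{r(l-i)}\mathbf 1\{|l-i|>h\}+O\Big((|y_l|+\Xi)\Big(1+\frac{ih}{h^2+(l-i)^2}\Big)\Big).\tag{14}$$
If $\eta\ge C_i/6$, then the right side of (13) and the first term of (14) are both $O(|y_l|+\Xi)$, so (14) holds. For $\eta<C_i/6$ it follows from three observations.

- The function $1/(x^r-1)-1/\{r(x-1)\}$ is bounded on $(0,\infty)$. Hence $C_i/e_l=i/\{r(l-i)\}+O(1)$.
- If $|e_l|\le C_i/2$, then $|e_l|/C_i\asymp|l-i|/i$. Otherwise $C_i\eta/e_l^2=O(1)$. So the error term of (13) is bounded by that of (14).
- If only the indicator in (13) equals one, then $C_i/|e_l|\le i/(3h)$ and $|l-i|\le h$. If only the indicator in (14) equals one, then $|l-i|\asymp h$. In either case the discrepancy is absorbed by the error term.

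*Step 4: cancellation.* Extend sequences by zero to $\mathbb Z$, and put
$$\mathcal Hy(i)=\sup_{h>0}\Big|\sum_{|l-i|>h}\frac{y_l}{l-i}\Big|,\qquad\mathcal My(i)=\sup_{d\in\mathbb N_0}\frac1{2d+1}\sum_{|l-i|\le d}|y_l|.$$
Both maximal operators are bounded on $\ell^2(\mathbb Z)$; see [15] and [16], respectively.

Neither $h$ nor $\bar y$ depends on $l$, and $i\le2(k-1)$. The average of (14) over $l\ne i$ is therefore
$$O\big(\mathcal Hy(i)+\mathcal My(i)+\Xi\,\{1+\mathcal H\mathbf 1(i)\}\big),$$
where $\mathbf 1$ is the indicator of $\{1,\dots,k\}$. Since $j_1$ is uniform, each of the three maximal functions at $j_1$ has mean square $O(1)$. The Cauchy–Schwarz inequality now gives $\mathbb E[\bar C_W\hat b;\mathcal A]=O(1)$. ∎

**Proof of Theorem 9.** (i) Put $u_j=j/(k+1)$ and $\delta=\alpha^{-1}\log(k+1)$. Then $\mathbb EW_j\le1$ and
$$\mathbb EW_j^{-1}=\sum_{l\ge0}\frac{u_j^l}{l\alpha+1}\le1+\frac1\alpha\log\frac1{1-u_j}\le1+\delta.$$
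By Lemma 1 and Theorem 2(ii),
$$\|\bar P-P\|^2\le K(1+\delta)-1\le\delta^2/4.$$
Take $f=(1,0)^\top$ and $u$ as in (5). Then
$$\bar\gamma-\hat\gamma_{RR}=u^\top(\bar P-P)\tilde T,\qquad|u|^2=\frac1k\Big(1+\frac{S_1^2}{S_2+\lambda}\Big),$$
which proves (i).

(ii) Write $X_i=U(Y_i)$ with $Y_i$ unit Pareto. By Rényi's representation, the variables $E_j=j\log(Y_{n-j+1,n}/Y_{n-j,n})$ are i.i.d. standard exponential. With probability tending to one, $Y_{n-k,n}\ge n/(2k)$. On that event,
$$|T_j-\gamma E_j|\le\omega(n/(2k))\,E_j\qquad(1\le j\le k).$$
Hence $k^{-1}\sum_jT_j^2=O_P(1)$. The values of $S_1,S_2$ at $\hat\rho$ converge in probability to $s_1,s_2$. Part (i) holds for every realisation, so $\sqrt k(\bar\gamma-\hat\gamma_{RR})\to0$ in probability.

It remains to treat
$$\hat\gamma_{RR}=\frac1k\sum_jT_j-\frac{S_1}{S_2+\hat\lambda}\cdot\frac1k\sum_j(C_j-S_1)T_j .$$
By Assumption 2, replacing $T_j$ with $\gamma E_j$ changes this by $o_P(k^{-1/2})$. At the fixed value $\rho$, Lindeberg's theorem gives
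$$k^{-1/2}\sum_j(1,\ C_j-S_1)^\top(E_j-1)\to_dN(0,\operatorname{diag}(1,s_2)).$$
The total variation of $x^{-\hat\rho}-x^{-\rho}$ on $[0,1]$ tends to zero in probability. Kolmogorov's inequality gives $\max_{l\le k}|\sum_{j\le l}(E_j-1)|=O_P(\sqrt k)$. By summation by parts, using $\hat\rho$ in place of $\rho$ therefore does not change the limit. Slutsky's theorem completes the proof. ∎
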